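# Federated Hyperparameter Tuning from Last Iterates: Optimal Regret with Weight-Sharing and No Task Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

FedEx tunes the hyperparameters of local training while all configurations share one model. Khodak et al. proved that a variant of it has task-averaged regret $\tilde O(V+\sqrt[3]{m/\tau})\sqrt m$ on $\tau$ online convex tasks with $m$ losses each, where $V$ is the deviation of the task optima. That variant needs every client's exact optimum. We give a variant in which each client makes one pass of gradient descent and returns its last iterate and one number. For $G$-Lipschitz losses on a domain of diameter $D$, its regret is at most $(V+29D/\sqrt\tau)\,G\sqrt m$ on every loss sequence, without knowledge of $V$. A lower bound of $(V+D/(5\sqrt\tau))\,G\sqrt m$ for single-pass methods shows that only the constant $29$ can be improved. The method also selects among $k$ arbitrary local optimizers by the bandit update of FedEx. The leading cost of this selection scales with $V$ instead of $D$, and we show that it is optimal up to a factor $\sqrt{\log k}$.

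## 1 Introduction

A federated system can rarely afford to train one model per hyperparameter setting. FedEx [1] therefore lets each client sample a configuration, aggregates all results into shared weights, and updates the sampling distribution by exponentiated gradient. Its main guarantee [1, Theorem 4.1] concerns the step-size of online gradient descent (OGD) and leaves three gaps:

1. **A slow rate:** The overhead $\sqrt[3]{m/\tau}$ is small only if there are many more clients than losses per client. The leading term carries unspecified factors.
2. **Access to task optima:** The analyzed server aggregates each client's optimum in hindsight and observes its regret. A deployed server receives the last iterate, which may be far from the optimum.
3. **Narrow scope:** The analysis covers one hyperparameter and one client per round.

We close these gaps with a method called FedEx-LI, for "last iterate." It rests on the observation that the regret of a local run has an upper bound that is linear in both the initialization and the step-size. The server can read the coefficients of this bound from the distance and direction the client traveled. No exploration over step-sizes is then needed, and the bandit update is left to handle the other hyperparameters.

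Section 2 sets up the problem and Section 3 describes the method. Section 4 gives upper and lower bounds, which are proved in the appendix.

**Related Work** The table compares bounds on task-averaged regret divided by $\sqrt m$, with $G=D=1$.

| Source | Bound | Local method | Needed from each task |
|---|---|---|---|
| FedEx [1] | $\tilde O(V+(m/\tau)^{1/3})$ | OGD | optimum and regret |
| ARUBA [2] | $\tilde O(V+\tau^{-1/4})$ | OGD | optimum |
| Meunier and Alquier [5] | $O(V+m^{-1/2}+m^{3/2}\tau^{-1/2})$ | OGD | regularized optimum |
| Parameter-free methods [6, 7] | $\tilde O(V+\tau^{-1/2})$ | specialized | shared update after each loss |
| This paper | $V+29\tau^{-1/2}$ | OGD | last iterate and a scalar |

Khodak et al. [1] remark that $\tilde O(V+\tau^{-1/2})$ is possible if clients try every step-size. Last iterates were analyzed in [2, 3] under a quadratic growth assumption, and [3] gives a lower bound that is tight up to a constant factor in the diameter of the set of optima. Denevi et al. [4] learn an initialization from approximate meta-gradients, with the within-task regularization fixed in advance.

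The best earlier rates we know of come from Denevi et al. [6] and from the switching regret bound of Zhang et al. [7], both stated for unconstrained domains. They replace OGD by a specialized learner and have logarithmic factors in both terms. The bound in [6] uses the mean distance of the optima from a center, which can be smaller than $V$. In terms of $V$, we remove all logarithms and obtain the exact leading constant.

Several of our tools have earlier sources. Carmon and Hinder [8] and Defazio and Mishchenko [9] set single-task step-sizes by comparing the distance traveled with accumulated squared gradients. Khaled et al. [10] exploit the negative displacement term in the OGD inequality to analyze local SGD on homogeneous clients. Our step-size rule is a betting strategy [11] with a polynomial potential [12]. The bandit arguments follow [13, 14], orthogonal losses are a standard lower bound device [19], and fallback steps for unreliable optimizers appear in [17]. What we add is the reduction of cross-task tuning to a scalar game and a solution of that game that loses no logarithm.

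## 2 Online Federated Hyperparameter Optimization

**Tasks and Regret** Let $\mathcal W\subset\mathbb R^d$ be convex and compact with Euclidean diameter $D>0$, and let $\Pi$ be the projection onto it. In each round $t\in[\tau]$ the server contacts $B$ clients, who do not communicate during the round. Client $(t,b)$ plays $w_{t,b,1},\dots,w_{t,b,m}\in\mathcal W$ online against convex losses $\ell_{t,b,i}$ with subgradients of norm at most $G$. For comparators $u_{t,b}\in\mathcal W$, define

$$
\bar R_\tau=\frac1{B\tau}\sum_{t,b}\sum_{i=1}^m\big(\ell_{t,b,i}(w_{t,b,i})-\ell_{t,b,i}(u_{t,b})\big),
\qquad
V^2=\min_{\phi\in\mathcal W}\frac1{B\tau}\sum_{t,b}\|u_{t,b}-\phi\|^2 .
$$

The setting of [1] has $B=1$ and uses the task optima as comparators. We write $z_+=\max\{z,0\}$.

**Certified Local Routines** A configuration fixes every local hyperparameter except the step-size. It is thus a routine that takes an initialization $x\in\mathcal W$ and a step-size $c>0$ and plays $w_1,\dots,w_m$. It may use data stored on the client, including a random seed. We call it *$M$-certified* if it returns a point $y\in\mathcal W$ and a *score* $s\in[0,M]$ such that

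$$
\sum_{i=1}^m\big(\ell_i(w_i)-\ell_i(u)\big)\le\frac{\|x-u\|^2-\|y-u\|^2}{2c}+\frac{cs}2\qquad\text{for all }u\in\mathcal W. \tag{1}
$$

Projected OGD is $G^2m$-certified: $y$ is its last iterate and $s$ is the sum of its squared gradient norms. A smaller score means a better guarantee. With average score $\sigma^2$, the bound $V^2/(2c)+c\sigma^2/2$ given by the best fixed initialization has minimum $V\sigma$ over $c$. Our goal is to match $V\sigma$ for the best configuration.

## 3 Weight-Sharing from Last Iterates

**What the Last Iterate Reveals** With $h=(y-x)/c$, the right side of (1) equals

$$
\langle h,u-x\rangle-\frac c2\big(\|h\|^2-s\big). \tag{2}
$$

The coefficients of $x$ and $c$ do not involve the unknown $u$. So the server should move $x$ along $h$, and should raise $c$ when $\|h\|^2$ tends to exceed $s$. The difficulty is that $\|h\|^2$ can be far larger than $M$. We therefore clip it at geometrically spaced levels and keep a separate record for each level.

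**The FedEx-LI Method** Let $K=1+(k-1)/B$ and $\eta=\frac1M\sqrt{2\log k/(K\tau)}$.

> **Algorithm 1: FedEx-LI**
>
> **Input:** $M$-certified routines $\mathrm{Loc}_1,\dots,\mathrm{Loc}_k$ and a point $x_1\in\mathcal W$.
>
> Let $\theta_1$ be uniform on $[k]$ and $S_0=0$. For each level $l=0,\dots,\lfloor\log_4\tau\rfloor$, let $A_{0,l}=0$ and $Q_{0,l}=16^l$.
>
> For $t=1,\dots,\tau$:
>
> 1. Set $\displaystyle\Gamma_t=8+\sum_l\frac{(A_{t-1,l})_+^2}{4^l\sqrt{Q_{t-1,l}}}$ and $\displaystyle c_t=\frac{D\,\Gamma_t}{\sqrt{M(1+S_{t-1})}}$.
> 2. Each client $b$ independently samples $j_{t,b}\sim\theta_t$ and returns $(y_{t,b},s_{t,b})=\mathrm{Loc}_{j_{t,b}}(x_t,c_t)$.
> 3. Set $x_{t+1}=\big(1-\frac1{\Gamma_t}\big)x_t+\frac1{\Gamma_tB}\sum_by_{t,b}$.
> 4. Set $\tilde\nabla_{t,j}=\frac1{B\theta_{t,j}}\sum_bs_{t,b}\mathbf 1\{j_{t,b}=j\}$ and $\theta_{t+1,j}\propto\theta_{t,j}\exp(-\eta\tilde\nabla_{t,j})$.
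> 5. Set $a_t=\frac1{BMc_t^2}\sum_b\|y_{t,b}-x_t\|^2$, $\;s_t=\frac1{BM}\sum_bs_{t,b}$ and $S_t=S_{t-1}+s_t$.
> 6. For each $l$, set $r_{t,l}=\min\{a_t,4^l\}-s_t$, $\;A_{t,l}=A_{t-1,l}+r_{t,l}$ and $Q_{t,l}=Q_{t-1,l}+r_{t,l}^2$.

Step 3 is the Reptile aggregation [18]. Step 4 is the FedEx update with zero baseline, applied to scores. The step-size rule stores $O(\log\tau)$ numbers.

**Wrapping Other Optimizers** Any online method can be made $M$-certified for any $M\ge G^2m$, whatever its momentum, batch size or proximal term. The client maintains an OGD iterate from the same gradients and falls back to it when the score might exceed $M$. This needs no extra gradient evaluations (Appendix C).

Configurations can differ greatly in score. Optimistic OGD [16] with gradient predictions $\hat g_i$ has score at most $\sum_i\|g_i-\hat g_i\|^2$. If a task repeats one linear loss, predicting the previous gradient gives score at most $G^2$, while OGD can have score $G^2m$.

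**Limitations of FedEx-LI** As in [1], the analyzed method is a variant of the practical one, and it knows $D$, $G$ and $\tau$. We make no new claim about sampling step-sizes from a grid. Configurations are compared by score, which bounds their regret but need not rank them as validation loss would. Our results are theoretical, and we report no experiments.

## 4 Theoretical Analysis for Tuning the Step-Size and the Configuration

Let $s^{(j)}_{t,b}$ be the score that client $(t,b)$ would return from $\mathrm{Loc}_j(x_t,c_t)$, and put

$$
\sigma_*^2=\min_{j\in[k]}\ \mathbb E\,\frac1{B\tau}\sum_{t,b}s_{t,b}^{(j)}\ \le M .
$$

This is measured along the shared trajectory. Any score bound that holds for all $(x,c)$ also bounds it.

**Theorem 4.1.** *Run Algorithm 1 with any $k,B,m,\tau\ge1$.*

*(i) For every loss sequence, even one chosen adaptively, and all comparators simultaneously,*

$$
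\bar R_\tau\le\Big(V+\frac{29D}{\sqrt\tau}\Big)\sqrt M .
$$

*In particular, clients running OGD achieve $\bar R_\tau\le(V+29D/\sqrt\tau)\,G\sqrt m$.*

*(ii) If the clients and losses of each round are fixed before its configurations are sampled, then*

$$
\mathbb E\bar R_\tau\le\Big(\sqrt{\mathbb EV^2}+\frac{27D}{\sqrt\tau}\Big)\sqrt{\sigma_*^2+M\,\frac{4+\sqrt{2K\log k}}{\sqrt\tau}} .
$$

*(iii) If all clients, losses and comparators are fixed in advance and $\sigma_*^2\ge M/2$, then*

$$
\mathbb E\bar R_\tau\le V\sigma_*+\big(30D+V\sqrt{K\log k}\big)\sqrt{M/\tau}.
$$

Part (i) replaces the overhead $\tilde O(\sqrt[3]{m/\tau})$ of [1] by $O(1/\sqrt\tau)$. It needs no task optima, loss values or obliviousness, and for $k=1$ the algorithm is deterministic.

Parts (ii) and (iii) quantify the benefit of weight-sharing. The term $D\sqrt{M/\tau}$, which is the cost of training one model, does not grow with $k$. The cost of comparing configurations is proportional to $V$ and falls as more clients join each round.

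Allowing arbitrary comparators also gives a statistical guarantee. Suppose each client runs OGD on i.i.d. losses from its own fixed distribution, and take the population minimizers as comparators. Taking expectations in (i) and applying Jensen's inequality shows that the clients' average iterates have mean excess risk at most $(V+29D/\sqrt\tau)G/\sqrt m$.

We turn to lower bounds. A method is *single-pass* if it observes each loss only through its value and a subgradient at the point played. Its computation and its communication between rounds are unrestricted. A server is *black-box* if it chooses initializations, step-sizes and configurations using only earlier reports $(y,s)$. Both may be randomized.

**Theorem 4.2.** *Let $\mathcal W$ be the ball of diameter $D$ about the origin of $\mathbb R^{m\tau}$. Let $M=G^2m$ and $0\le v\le D/4$.*

*(a) For every $B$ and every single-pass method, there is a fixed sequence of tasks with unique optima such that $V\le v$ and*

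$$
\mathbb E\bar R_\tau\ge\Big(v+\frac D{5\sqrt\tau}\Big)G\sqrt m .
$$

*(b) Let $B=1$ and $8\le k\le\tau$. There are $k$ $M$-certified routines such that, for every black-box server, some fixed sequence of clients and task optima has $V\le v$, $\sigma_*^2\ge M/2$ and*

$$
\mathbb E\bar R_\tau\ge V\sigma_*+\frac v{84}\sqrt{Mk/\tau}.
$$

Part (a) shows that Theorem 4.1(i) has the best leading constant and the best order of overhead for all $m$ and $\tau$. It concerns dimension-free guarantees and does not apply to servers that are told the optima.

For $B=1$ and $k\le\tau$, the two parts show that the minimax excess over $V\sigma_*$, on sequences with $V\le v$ and $\sigma_*^2\ge M/2$, is $\Omega\big((D+v\sqrt k)\sqrt{M/\tau}\big)$. Theorem 4.1(iii) matches this up to $\sqrt{\log k}$. Changing the bandit update removes that factor (Remark A.3).

## 5 Conclusion

The last iterate of one local pass is enough to tune both the initialization and the step-size at the optimal single-pass rate. The FedEx update can select the remaining hyperparameters at the same time, using one shared model. Two questions remain open: the optimal cost of selection when $\sigma_*^2\ll M$, and whether similar guarantees hold when configurations are ranked by validation loss alone.

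## A Proof of Theorem 4.1

The main step is a deterministic bound in terms of the observed average score $\bar s=\frac1{B\tau}\sum_{t,b}s_{t,b}$.

**Proposition A.1.** *However the configurations $j_{t,b}$ are chosen, all comparators satisfy*

$$
\bar R_\tau\le V\sqrt{\bar s+\frac{4M}{\sqrt\tau}}+\frac{27D}{\sqrt\tau}\sqrt{\min\Big\{M,\ \bar s+\frac M\tau\Big\}} .
$$

### A.1 A Self-Normalized Cubic Potential

**Lemma A.2.** *Let $\Phi(A,Q)=A_+^3/(3\sqrt Q)$. If $Q>0$ and $r^2\le Q$, then*

$$
\Phi(A+r,Q+r^2)\le\Phi(A,Q)+\frac{A_+^2}{\sqrt Q}\,r+\frac83r^2 .
$$

*Proof.* Every term is homogeneous of degree two in $(A,r,\sqrt Q)$, so assume $Q=1$ and $|r|\le1$. Put $P=(A+r)_+^3$. Then

$$
P\le A_+^3+3A_+^2r+3A_+r^2+|r|^3 .
$$

For $A<0$ this says $P\le|r|^3$. For $A\ge0$ and $A+r\ge0$ it follows by expanding the cube. For $A\ge0>A+r$ the right side equals $(A+r)^3+2|r|^3\ge0=P$.

We also have $P\ge(A_+-1)_+^3$, and $(1+r^2)^{-1/2}\le1-r^2/4$ by convexity in $r^2\in[0,1]$. Hence

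$$
\frac P{\sqrt{1+r^2}}\le A_+^3+3A_+^2r+r^2\Big(3A_++1-\tfrac14(A_+-1)_+^3\Big).
$$

The last bracket is largest at $A_+=3$, where it equals $8$. Divide by $3$. ∎

### A.2 Proof of Proposition A.1

Divide points by $D$, losses by $D\sqrt M$, scores by $M$ and step-sizes by $D/\sqrt M$. This preserves (1) and the statistics $a_t,s_t$, so we may assume $D=M=1$. Define

$$
\epsilon_t=(1+S_{t-1})^{-1/2},\qquad S=S_\tau,\qquad\rho=1/\epsilon_\tau,\qquad L=\lfloor\log_2\rho\rfloor .
$$

Then $c_t=\epsilon_t\Gamma_t$ and $\epsilon_t$ is nonincreasing. Since $s_t\in[0,1]$,

$$
\max\{1,S\}\le\rho^2\le\min\{\tau,1+S\}.
$$

In particular, the algorithm maintains all the levels $0,\dots,L$. For $p\ge0$ let

$$
A(p)=\sum_t\big(\min\{a_t,p\}-s_t\big).
$$

This function is continuous and nondecreasing, and $A(4^l)=A_{\tau,l}$. Finally, set

$$
\xi_l=\frac{(A_{\tau,l})_+}{2^l\rho},\qquad n_l=\frac{\sqrt{Q_{\tau,l}}}{2^l\rho}.
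$$

**Step 1: the initialization.** Let $\phi\in\mathcal W$ attain the minimum defining $V$, and let $v_t^2=\frac1B\sum_b\|u_{t,b}-\phi\|^2$. Then $v_t\in[0,1]$ and $\sum_tv_t^2=\tau V^2$. Let $h_{t,b}=(y_{t,b}-x_t)/c_t$ and $\bar h_t=\frac1B\sum_bh_{t,b}$, so that $\|\bar h_t\|^2\le a_t$.

By (2) and Cauchy–Schwarz, twice the mean regret in round $t$ is at most

$$
2\langle\bar h_t,\phi-x_t\rangle+2v_t\sqrt{a_t}-c_t(a_t-s_t).
$$

The aggregation gives $x_{t+1}=x_t+\epsilon_t\bar h_t$, which lies in $\mathcal W$ because $\Gamma_t\ge1$. Thus

$$
2\langle\bar h_t,\phi-x_t\rangle\le\frac{\|x_t-\phi\|^2-\|x_{t+1}-\phi\|^2}{\epsilon_t}+\epsilon_ta_t .
$$

Summing by parts and using $\|x_t-\phi\|\le1$ gives

$$
2\tau\bar R_\tau\le\rho+\sum_t\epsilon_ta_t+2\sum_tv_t\sqrt{a_t}-\sum_tc_t(a_t-s_t). \tag{3}
$$

**Step 2: the comparators.** For $v\in[0,1]$, $a\ge0$ and $\gamma>0$ we claim

$$
2v\sqrt a\le\frac{v^2}\gamma+\int_0^\gamma\min\{a,z^{-2}\}\,dz .
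$$

If $\gamma^2a\le1$, the integral is $\gamma a$ and this is AM–GM. Otherwise the integral is $2\sqrt a-1/\gamma$, and the claim becomes $(1-v^2)/\gamma\le2(1-v)\sqrt a$. This holds because $1/\gamma<\sqrt a$ and $1+v\le2$. Summing over $t$,

$$
2\sum_tv_t\sqrt{a_t}\le\frac{\tau V^2}\gamma+\gamma S+\int_0^\gamma A(z^{-2})\,dz .
$$

We bound the positive part of the integrand on three ranges:

- On $(0,2^{-L}]$ it is at most $\sum_ta_t$, and $2^{-L}\le2/\rho\le2\epsilon_t$ for every $t$.
- On $[2^{-l},2^{1-l}]$, for $1\le l\le L$, it is at most $(A_{\tau,l})_+$.
- On $[1,\infty)$ it is at most $(A_{\tau,0})_+$.

With $\omega_0=\gamma$ and $\omega_l=1$ for $l\ge1$, we obtain

$$
2\sum_tv_t\sqrt{a_t}\le\frac{\tau V^2}\gamma+\gamma S+2\sum_t\epsilon_ta_t+\rho\sum_{l=0}^L\omega_l\xi_l . \tag{4}
$$

**Step 3: the step-sizes.** Let $\Psi_t=\sum_l4^{-l}\Phi(A_{t,l},Q_{t,l})$, summed over all maintained levels. Then $\Psi_t\ge0$ and $\Psi_0=0$. For $a>0$, let $p$ be the integer power of $4$ with $p\le a<4p$. Then

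$$
\sum_{l\in\mathbb Z}4^{-l}\min\{a,4^l\}^2=\frac{4p}3+\frac{a^2}{3p}\le\frac53a,
$$

because $(a-p)(a-4p)\le0$. Since $r_{t,l}^2\le\min\{a_t,4^l\}^2+s_t$, it follows that $\sum_l4^{-l}r_{t,l}^2\le\frac53a_t+\frac43s_t$.

We also have $r_{t,l}^2\le16^l\le Q_{t-1,l}$ and $r_{t,l}\le a_t-s_t$. Lemma A.2 therefore gives

$$
\Psi_t-\Psi_{t-1}\le(\Gamma_t-8)(a_t-s_t)+5a_t+4s_t .
$$

Equivalently, $\Gamma_t(a_t-s_t)\ge\Psi_t-\Psi_{t-1}+3a_t-12s_t$. We multiply by $\epsilon_t$ and sum. As $\epsilon_t$ is nonincreasing and $\Psi_t\ge0$, we have $\sum_t\epsilon_t(\Psi_t-\Psi_{t-1})\ge\Psi_\tau/\rho$. As $S_t\le1+S_{t-1}$, we have $\epsilon_ts_t\le2(\sqrt{S_t}-\sqrt{S_{t-1}})$, so $\sum_t\epsilon_ts_t\le2\rho$. Dropping the levels above $L$ from $\Psi_\tau$ yields

$$
\sum_tc_t(a_t-s_t)\ge\rho\sum_{l=0}^L\frac{\xi_l^3}{3n_l}+3\sum_t\epsilon_ta_t-24\rho . \tag{5}
$$

When we combine (3), (4) and (5), the sums $\sum_t\epsilon_ta_t$ cancel:

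$$
2\tau\bar R_\tau\le\frac{\tau V^2}\gamma+\gamma S+25\rho+\rho\sum_{l=0}^LE_l,
\qquad E_l=\omega_l\xi_l-\frac{\xi_l^3}{3n_l}. \tag{6}
$$

**Step 4: summing over levels without a logarithm.** Assume $0<\gamma\le\sqrt\tau/\rho$. We show that

$$
\rho\sum_{l=0}^LE_l\le28\rho+4\gamma\sqrt\tau. \tag{7}
$$

If every $\xi_l$ is zero, this is immediate. Otherwise let $l_0$ be the first level with $A(4^{l_0})>0$, so that $E_l=0$ for $l<l_0$. Since $A(0)=-S\le0$, there is $p\in[0,4^{l_0})$ with $A(p)=0$. For $l\ge l_0$,

$$
\sum_t\min\{a_t,4^l\}^2\le\sum_t\min\{a_t,p\}^2+2\cdot4^l\big(A(4^l)-A(p)\big)\le pS+2\cdot4^lA_{\tau,l}.
$$

Hence $Q_{\tau,l}\le16^l+2\cdot4^{l_0}S+2\cdot4^lA_{\tau,l}$. Put $\lambda_l=2^l/\rho$ and $\mu_l=2^{l_0-l}$, and note that $\lambda_l\le2^{l-L}\le1$. Dividing by $4^l\rho^2$ gives

$$
n_l^2\le\lambda_l^2+2\mu_l^2+2\lambda_l\xi_l .
$$

If $E_l>0$, then $\xi_l^4<9\omega_l^2n_l^2\le27\omega_l^2\max\{\lambda_l^2,2\mu_l^2,2\lambda_l\xi_l\}$. Solving for $\xi_l$ and using $E_l\le\omega_l\xi_l$, we get for all $l_0\le l\le L$

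$$
E_l\le\omega_l\max\Big\{(27\omega_l^2\lambda_l^2)^{1/4},\ (54\omega_l^2\mu_l^2)^{1/4},\ (54\omega_l^2\lambda_l)^{1/3}\Big\}.
$$

For $l\ge1$ we have $\omega_l=1$, and the first entry is at most the third. The second entry decays geometrically above $l_0$, and the third decays geometrically below $L$. Therefore

$$
\sum_{l=1}^LE_l\le\frac{54^{1/4}}{1-2^{-1/2}}+\frac{54^{1/3}}{1-2^{-1/3}}<9.3+18.4<28 .
$$

Level $0$ contributes only if $l_0=0$. In that case $\mu_0=1$ and $\lambda_0=1/\rho$, so the first entry is at most the second. Using $\rho\le\sqrt\tau$ and $\gamma\rho\le\sqrt\tau$,

$$
\rho E_0\le\gamma\max\big\{54^{1/4}\sqrt{\rho\cdot\gamma\rho},\ 54^{1/3}(\gamma\rho)^{2/3}\big\}\le4\gamma\sqrt\tau .
$$

This proves (7).

**Step 5: choosing $\gamma$.** By (6) and (7), for every $0<\gamma\le\sqrt\tau/\rho$,

$$
2\tau\bar R_\tau\le\frac{\tau V^2}\gamma+\gamma(S+4\sqrt\tau)+53\rho .
$$

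Take $\gamma=V\sqrt{\tau/(S+4\sqrt\tau)}$, or let $\gamma\to0$ if $V=0$. This choice is allowed because $V\le1$ and $\rho^2\le S+4\sqrt\tau$. Since $S=\tau\bar s$, we get

$$
\bar R_\tau\le V\sqrt{\bar s+4/\sqrt\tau}+27\rho/\tau .
$$

The bound $\rho^2/\tau\le\min\{1,\bar s+1/\tau\}$ completes the proof. ∎

### A.3 The Bandit Update and Completion of the Proof

Part (i) follows from Proposition A.1, since $\bar s\le M$, $\sqrt{1+4/\sqrt\tau}\le1+2/\sqrt\tau$ and $V\le D$.

For the other parts we show that

$$
\mathbb E\bar s\le\sigma_*^2+M\sqrt{2K\log k/\tau}. \tag{8}
$$

This is trivial for $k=1$, so let $k\ge2$. Telescoping the logarithms of the normalizers in step 4, and using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, gives the standard inequality

$$
\sum_t\langle\theta_t,\tilde\nabla_t\rangle-\sum_t\tilde\nabla_{t,j}\le\frac{\log k}\eta+\frac\eta2\sum_t\sum_{j'}\theta_{t,j'}\tilde\nabla_{t,j'}^2\qquad\text{for each }j.
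$$

The first sum equals $\tau\bar s$. Condition on everything before the sampling in round $t$. Then $\tilde\nabla_{t,j}$ has mean $\frac1B\sum_bs^{(j)}_{t,b}$. The number of clients sampling $j$ is binomial, with second moment $B\theta_{t,j}+B(B-1)\theta_{t,j}^2$. Since scores are at most $M$, the conditional mean of $\sum_j\theta_{t,j}\tilde\nabla_{t,j}^2$ is at most $M^2(k+B-1)/B=M^2K$. Taking expectations and substituting $\eta$ proves (8).

Proposition A.1 implies $\bar R_\tau\le(V+27D/\sqrt\tau)\sqrt{\bar s+4M/\sqrt\tau}$. Cauchy–Schwarz and (8) now give (ii).

For (iii), put $\delta=(4+\sqrt{2K\log k})/\sqrt\tau$. Proposition A.1, Jensen's inequality and (8) give

$$
\mathbb E\bar R_\tau\le V\sqrt{\sigma_*^2+M\delta}+27D\sqrt{M/\tau}.
$$

When $\sigma_*^2\ge M/2$, we have $\sqrt{\sigma_*^2+M\delta}\le\sigma_*+\delta\sqrt{M/2}$. The claim follows from $V\le D$ and $27+2\sqrt2<30$. ∎

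**Remark A.3.** Proposition A.1 holds for any selection rule. For $B=1$ we may replace step 4 by Poly INF [15], whose expected regret against each fixed arm is $O(\sqrt{k\tau})$ for adaptively chosen losses in $[0,1]$. Then (8) holds with error $O(M\sqrt{k/\tau})$, and the excess in (iii) becomes $O\big((D+V\sqrt k)\sqrt{M/\tau}\big)$.

## B Proof of Theorem 4.2

Index the coordinates of $\mathbb R^{m\tau}$ by pairs $[t,i]$. Block $t$ consists of those with first index $t$.

### B.1 Single-Pass Methods

Fix $\delta,\kappa\in(0,1)$. Let $z\in\mathbb R^{m\tau}$ have independent coordinates, uniform on $[-1,-1+\delta]\cup[1-\delta,1]$. Let $z^{(t)}$ agree with $z$ on block $t$ and vanish elsewhere. Set

$$
\beta=\frac D{4\sqrt{m\tau}},\qquad\alpha=\beta+\frac v{\sqrt m},\qquad u_t=\beta z+\frac v{\sqrt m}z^{(t)} .
$$

Then $\|u_t\|\le D/4+v\le D/2$, so $u_t\in\mathcal W$. Using $\beta z$ as the center shows that $V\le v$. Give every client in round $t$ the losses

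$$
\ell_{t,i}(w)=\max\big\{\tilde\ell_{t,i}(w),\ \kappa G\|w-u_t\|\big\},\qquad\tilde\ell_{t,i}(w)=G\,|w_{[t,i]}-\alpha z_{[t,i]}| .
$$

Each $\ell_{t,i}$ is convex and $G$-Lipschitz, takes values in $[0,GD]$ on $\mathcal W$, and vanishes only at $u_t$. So $u_t$ is the unique optimum, and regret equals total loss.

First run the method on the losses $\tilde\ell_{t,i}$. A point $w$ played at step $(t,i)$ is independent of $z_{[t,i]}$. By symmetry of $z_{[t,i]}$, its expected loss is at least $G\alpha(1-\delta)$. The density of $\alpha z_{[t,i]}$ is at most $1/(2\alpha\delta)$, so

$$
\Pr\big(|w_{[t,i]}-\alpha z_{[t,i]}|\le\kappa D\big)\le\frac{\kappa D}{\alpha\delta}.
$$

Outside the union of these $Bm\tau$ events, $\ell_{t,i}$ and $\tilde\ell_{t,i}$ agree near every point played. With the same internal randomness, the runs on the two loss sequences then coincide. The losses are bounded, so on the true losses

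$$
\liminf_{\kappa\to0}\ \mathbb E\bar R_\tau\ge(1-\delta)G\alpha m=(1-\delta)\Big(v+\frac D{4\sqrt\tau}\Big)G\sqrt m .
$$

Choose $\delta$ and then $\kappa$ small enough that $\mathbb E\bar R_\tau$ exceeds the claimed bound. Some fixed $z$ then satisfies the bound. ∎

### B.2 Black-Box Servers

Each client has $k$ storage slots. A slot is either empty or holds an optimum of that client's task. If slot $j$ is full, routine $j$ plays its content at every step and reports $(x,0)$. Otherwise it runs OGD and reports the last iterate with score $M$. Both cases satisfy (1).

An *easy* task has zero losses, and we take the origin as its optimum. A *hard* task in round $t$ has losses $G|w_{[t,i]}-v\zeta_{t,i}/\sqrt m|$, where the $\zeta_{t,i}$ are independent uniform signs. We take its optimum to be the one supported on block $t$, which has norm $v$. On a hard task OGD has expected regret at least $v\sqrt M$, since each play is independent of the current sign.

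Let $n=\lfloor\tau/2\rfloor\ge\tau/3$ and $\varepsilon=\frac1{12}\sqrt{k/n}<\frac14$. Draw $j^*$ uniformly from $[k]$. The first $\tau-n$ tasks are hard with all slots empty, which ensures $\sigma_*^2\ge M/2$. Each of the last $n$ tasks is independently

- easy with all slots full, with probability $1/2$;
- hard with only slot $j^*$ full, with probability $\varepsilon$;
- hard with all slots empty, otherwise.

Let $N_j$ count the uses of routine $j$ in the last $n$ rounds. Then

$$
\tau\,\mathbb E\bar R_\tau\ge v\sqrt M\,\big(\tau-n/2-\varepsilon\,\mathbb EN_{j^*}\big).
$$

Let $H$ count the hard tasks, and let $H'$ count the tasks whose slot $j^*$ is empty. We have $V^2\le v^2H/\tau$ and $\sigma_*^2=MH'/\tau$. By AM–GM,

$$
\tau\,\mathbb E[V\sigma_*]\le v\sqrt M\ \mathbb E\,\frac{H+H'}2=v\sqrt M\,\big(\tau-n/2-\varepsilon n/2\big).
$$

It remains to bound $\mathbb EN_{j^*}$, which we do as in [13]. Let $P_j$ be the law of the server's history given $j^*=j$, and let $P_0$ be its law when $\varepsilon$ is replaced by $0$. Given the server's choices and whether the chosen slot is full, the report has the same law under all these measures. In the last $n$ rounds the chosen slot is full with probability $1/2$, except that slot $j$ under $P_j$ is full with probability $1/2+\varepsilon$. The chain rule and data processing give

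$$
\mathrm{KL}(P_0\,\|\,P_j)\le-\tfrac12\log(1-4\varepsilon^2)\,\mathbb E_0N_j\le4\varepsilon^2\,\mathbb E_0N_j .
$$

By Pinsker's inequality, $\mathbb E_jN_j\le\mathbb E_0N_j+n\varepsilon\sqrt{2\,\mathbb E_0N_j}$. Averaging over $j$ and using $\sum_jN_j=n$,

$$
\frac{\mathbb EN_{j^*}}n\le\frac1k+\varepsilon\sqrt{\frac{2n}k}\le\frac18+\frac{\sqrt2}{12}<\frac14 .
$$

Therefore

$$
\mathbb E[\bar R_\tau-V\sigma_*]\ge\frac{v\sqrt M\,\varepsilon n}{4\tau}=\frac{v\sqrt{Mkn}}{48\tau}\ge\frac v{84}\sqrt{\frac{Mk}\tau}.
$$

Some fixed sequence of clients attains at least this value. ∎

## C Certifying Local Optimization Methods

Consider any online method that proposes points $\tilde w_i\in\mathcal W$. Let $g_i$ be the subgradient at the point $w_i$ actually played. Starting from $y_0=x$, the client computes

$$
y_i=\Pi(y_{i-1}-cg_i),\qquad e_i=\frac2c\langle g_i,w_i-y_i\rangle-\frac1{c^2}\|y_i-y_{i-1}\|^2 .
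$$

It accepts the proposal, playing $w_i=\tilde w_i$, if

$$
\sum_{i'<i}e_{i'}+(m-i+1)G^2+\frac{2G}c\|\tilde w_i-y_{i-1}\|\le M. \tag{9}
$$

Otherwise it plays $w_i=y_{i-1}$. It returns $y=y_m$ and $s=(\sum_ie_i)_+$.

**Lemma C.1.** *Let $M\ge G^2m$.*

*(a) This routine is $M$-certified.*

*(b) If $\|\tilde w_i-y_{i-1}\|\le\kappa cG$ for all $i$ and $M\ge(1+2\kappa)G^2m$, then every proposal is accepted.*

*(c) For optimistic OGD, where $\tilde w_i=\Pi(y_{i-1}-c\hat g_i)$ with $\|\hat g_i\|\le G$, taking $M\ge3G^2m$ gives $s\le\sum_i\|g_i-\hat g_i\|^2$.*

*Proof.* If $q=\Pi(p-cg)$ and $u\in\mathcal W$, the optimality condition for the projection gives

$$
2c\langle g,q-u\rangle\le\|p-u\|^2-\|q-u\|^2-\|q-p\|^2 . \tag{10}
$$

By convexity and (10),

$$
\ell_i(w_i)-\ell_i(u)\le\langle g_i,w_i-y_i\rangle+\langle g_i,y_i-u\rangle\le\frac{\|y_{i-1}-u\|^2-\|y_i-u\|^2}{2c}+\frac{ce_i}2 .
$$

Summing over $i$ gives (1). Completing the square in $y_i-y_{i-1}$ gives

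$$
e_i\le\|g_i\|^2+\frac{2G}c\|w_i-y_{i-1}\| . \tag{11}
$$

For plain OGD we have $w_i=y_{i-1}$, so this also proves the certificate stated in Section 2.

By (9) and (11), each step preserves the invariant $\sum_{i'\le i}e_{i'}+(m-i)G^2\le M$, whether or not the proposal is accepted. The invariant holds at $i=0$, so $s\le M$. This proves (a).

Under the hypothesis of (b), inequality (11) bounds the left side of (9) by $(m+2\kappa i)G^2\le M$.

For (c), part (b) applies with $\kappa=1$, so $w_i=\tilde w_i$. Apply (10) with $p=y_{i-1}$, $g=\hat g_i$, $q=w_i$ and $u=y_i$ to get

$$
c^2e_i\le2c\langle g_i-\hat g_i,w_i-y_i\rangle-\|w_i-y_i\|^2\le c^2\|g_i-\hat g_i\|^2 .
$$

Summing over $i$ completes the proof. ∎
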